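\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\relu}{\operatorname{ReLU}}
\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{A Size-Independent High-Gain Error Bound for Contractive Blended Dynamics under Neuro-spike Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jang, Song, Lee and Shim proved that heterogeneous agents exchanging only signed spikes of amplitude $\alpha$ track their blended dynamics with ultimate error at most $\beta_1\alpha+O(1/k)$, where $k$ is the coupling gain. Their graphs are balanced, and their $\beta_1$ grows with the number $N$ of agents, like $N^{5/2}$ on a ring. We study the same protocol, with globally Lipschitz agents and contractive blended dynamics, on any strongly connected digraph. If neurons fire as soon as they reach the threshold, then $\beta_1$ can be taken to depend only on the largest in-degree, the state dimension, and the Lipschitz and contraction constants. Its linear dependence on the degree is optimal. The price is a large graph-dependent constant in the $O(1/k)$ term. For small $\alpha$ and $1/k$, this price disappears if the Jacobians are Lipschitz and the blended trajectory stays away from the coordinate hyperplanes. In that case we find the sharp coefficient of $\alpha$, and show that a local low-pass filter lowers the firing rate needed for accuracy $\Gamma$ from order $\Gamma^{-2}$ to order $\Gamma^{-3/2}$. We also prove practical convergence of the spike-coupled median solver, which had been left open.
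\end{abstract}

\section{Introduction}

A group of dissimilar units can produce a coherent motion that belongs to none of its members, even when they interact only by brief pulses \cite{MS}. For engineered networks this is an attractive way to save bandwidth, since a pulse needs no numerical payload. Each pulse, however, only approximates the signal it replaces, and the errors made at different nodes may add up.

Blended dynamics theory \cite{Kim,LS} describes the motion to be expected. For agents
\begin{equation}\label{eq:mas}
\dot x_i=f_i(t,x_i)+u_i,\qquad x_i\in\R^n,\quad i\in\cN:=\{1,\dots,N\},
\end{equation}
coupled by $u_i=k\sum_{p\in\cN_i}(x_p-x_i)$ with a large gain $k$, it is governed by
\begin{equation}\label{eq:blend}
\dot s=\bar f(t,s):=\sum_{i\in\cN}\pi_if_i(t,s).
\end{equation}
The weights $\pi_i$ equal $1/N$ on balanced graphs, and in general form the left null vector of the Laplacian \cite{MPL}.

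Jang, Song, Lee and Shim \cite{JSLS} replaced each transmitted signal $kx_p$ by the output of a neuromorphic amplifier \cite{P24}, a train of spikes of amplitude $\alpha$ fired at threshold $\Delta=\alpha/k$. For strongly connected balanced graphs, globally Lipschitz agents and contractive blended dynamics, their Theorem~6 gives
\begin{equation}\label{eq:form}
\limsup_{t\to\infty}\|x_i-s\|\le\beta_1\alpha+\frac{\beta_2+\beta_3\alpha}{k-k^\star},\qquad k>k^\star.
\end{equation}
The term $\beta_1\alpha$ cannot be reduced by raising the gain. Their coefficient is at least $\sqrt{n(N-1)}\,\|\cA\|\|\cL\|/\lambda_2$, where $\cA$ is the adjacency matrix, $\cL$ the Laplacian and $\lambda_2$ the algebraic connectivity. On a ring it has order $N^{5/2}$. We therefore ask: \emph{does the error caused by spikes really accumulate over the network, or does each agent suffer only from the spikes it receives?}

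The proof of \eqref{eq:form} uses the membrane potentials only through their size. Recent results on nonlinear spiking control \cite{EP,P26} likewise pass the spike-induced error through an input-to-state gain. Such arguments cannot distinguish rounding errors from a worst-case disturbance. Discrete load balancing offers a more hopeful precedent: certain schemes reach a discrepancy of the order of the degree \cite{BKKMU}. Those results concern a fixed stock of tokens moved in synchronous rounds on undirected graphs, whereas our network is asynchronous, continually forced, and carries spikes of both signs.

We prove in Theorem~\ref{thm:main} that, under the same regularity and contraction assumptions, \eqref{eq:form} holds on every strongly connected digraph with
\[
\beta_1=5c_f\sqrt n\,d .
\]
Here $d$ is the largest in-degree, and $c_f$ depends only on the Lipschitz and contraction constants. The factor $\sqrt n\,d$ cannot be improved. The result concerns solutions in which neurons fire as soon as they reach the threshold. Our $\beta_2$ and $\beta_3$ are explicit, and for given agent data polynomial in $N$ on balanced graphs, but they are far larger than those of \cite{JSLS}. This part of the improvement is therefore a high-gain one.

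The proof counts spikes in time windows. Because a count is an integer, an integer bound on it passes through a neuron with no rounding loss. This is a form of the no-passing principle for driven interfaces \cite{Mid,BM}, and window counts have also been used for rotor-routers \cite{Cha,BKKMU}. We turn this invariance into a strict improvement by comparing windows of three neighboring lengths. That step was suggested by the recursive estimates of Baillon and Bruck \cite{BB}, and it is iterated as in the sliding method \cite{BN}.

More can be said for small $\alpha$ and $1/k$ when the Jacobians are Lipschitz and no component of $s$ comes close to zero. Theorem~\ref{thm:sharp} then gives the sharp coefficient $\sqrt n\,|\cN_i|/2$ of $\alpha$ without the large constants. It also shows that a filtered state has error $O(\alpha^2+1/k)$, which improves the exponent in the accuracy--communication trade-off of \cite{JSLS} from $2$ to $3/2$. Finally, our disagreement estimates need no continuity of the vector fields. They thus apply to the median solver of \cite{LKS}, whose spike-coupled version was simulated in \cite{JSLS} and left unproved.

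Section~2 fixes the model. Section~3 develops the disagreement estimates, the convergence theorems and the trade-off. Section~4 treats the median solver, and Section~5 concludes.

\textbf{Notation:} The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the maximum norm; both also denote the induced matrix norms. We write $\one$ for a vector of ones, $\circ$ for the entrywise product, $\relu(u)=\max(0,u)$, and $\partial_2$ for the Jacobian in the second argument. An $N\times N$ matrix $M$ acts on stacked vectors $x=[x_1;\dots;x_N]$ as $M\otimes I_n$, so $\max_i\|(Mx)_i\|\le\|M\|_\infty\max_i\|x_i\|$. The stack of the $f_i(t,x_i)$ is $f(t,x)$. Differential equations hold almost everywhere.

\section{Preliminaries}

\subsection{Communication topology}

Let $\cN_i$ be the set of in-neighbors of agent $i$, let $d_i=|\cN_i|$, and let $d=\max_id_i$. The $(i,p)$ entry of $\cA$ is $1$ if $p\in\cN_i$ and $0$ otherwise, and $\cL=\operatorname{diag}(d_i)-\cA$.

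\begin{asm}\label{asm:graph}
The graph has $N\ge2$ nodes and no self-loops, and it is strongly connected.
\end{asm}

Then $\|\cA\|_\infty=d$ and $\|\cL\|_\infty=2d$. There is a unique positive vector $\pi$ with $\pi^\top\cL=0$ and $\pi^\top\one=1$; its smallest entry is $\pi_{\min}$. The stochastic matrices $P(t)=e^{-\cL t}$ converge exponentially to $\Pi=\one\pi^\top$. Define
\begin{gather*}
\phi(t)=\|P(t)-\Pi\|_\infty,\qquad \mu=\int_0^\infty\phi(t)\,dt,\\
\Psi=d+2d^2\mu,\qquad Q=100d^2\mu,\qquad K=2Q^{36}/\pi_{\min}.
\end{gather*}
Since $P(t+u)-\Pi=P(u)(P(t)-\Pi)$, the function $\phi$ is nonincreasing, so $\phi(t)\le\mu/t$. From $\cL\int_0^\infty(P-\Pi)\,dt=I-\Pi$ and $\|I-\Pi\|_\infty\ge1$ we get $2d\mu\ge1$. Hence
\begin{equation}\label{eq:Q}
Q\ge50d\ge50,\qquad \Psi\le Q/25,\qquad \mu\le Q/100 .
\end{equation}
If the graph is balanced and $\lambda_2$ is the least positive eigenvalue of $(\cL+\cL^\top)/2$, then $\phi(t)\le\min(2,\sqrt Ne^{-\lambda_2t})$. Thus $\mu\le(2+\ln N)/\lambda_2$, and $K$ is bounded by a polynomial in $N$.

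\subsection{Neuromorphic amplifier and hybrid model}

We use the hybrid system of \cite{JSLS} unchanged. Fix $\alpha,k>0$ and $\Delta=\alpha/k$. Each component $x_{i,m}$ drives two neurons with potentials $\xi_{\ell,i,m}\in[0,\Delta]$, where $\ell=\pm1$ is the polarity. The flow is
\[
\dot x_i=f_i(t,x_i)-kd_ix_i,\qquad \dot\xi_{\ell,i,m}=\relu(\ell x_{i,m}).
\]
A neuron with $\xi_{\ell,i,m}=\Delta$ may fire. Its potential is then reset to $0$, and $\ell\alpha$ is added to $x_{p,m}$ for every $p$ with $i\in\cN_p$.

\begin{asm}\label{asm:reg}
Each $f_i$ is continuous in $t$, is $C^1$ and globally $L_f$-Lipschitz in $x_i$, and satisfies $\|f_i(t,0)\|\le m_0$ for all $t\ge0$.
\end{asm}

By \cite[Proposition~4]{JSLS}, under Assumption~\ref{asm:reg} every maximal solution exists for all $t\ge0$ and has finitely many jumps in bounded time. Below, \emph{solution} means maximal solution. We write $x(t)$ and $\xi(t)$ for the values after all jumps at time $t$, so these functions are right-continuous. (Values taken between simultaneous jumps differ from $x(t^-)$ by at most $d\alpha$ in each component.)

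We call a solution \emph{prompt} if all entries of $\xi(t)$ are less than $\Delta$ for all $t$, that is, if every neuron fires on reaching the threshold. This is the firing rule of \cite{EP,P26}, and a prompt solution exists from every initial condition. The hybrid model admits other solutions only when a potential is exactly at $\Delta$ and its rectified input stays zero, in which case the firing may be postponed.

\section{Synchronization via neuro-spike communication}

Assumption~\ref{asm:graph} is in force throughout. In Sections~\ref{sec:w}--\ref{sec:dis} we consider a solution defined for all $t\ge0$ with finitely many jumps in bounded time. Of the vector fields, we use there only that $\mathsf f_i(t):=f_i(t,x_i(t))$ is measurable and locally bounded.

\subsection{Jump-invariant coordinate}\label{sec:w}

As in \cite[Lemma~3]{JSLS} (see also \cite{EP}), put $w=x+k\cA(\xi_+-\xi_-)$. A firing changes the two summands by opposite amounts, so $w$ is continuous. With $z=\sum_i\pi_iw_i$ we have
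\begin{equation}\label{eq:w}
\dot w=\mathsf f-k\cL x,\qquad \dot z=\sum_i\pi_i\mathsf f_i,\qquad \|w_i-x_i\|\le\sqrt n\,d\alpha .
\end{equation}
We measure disagreement by $R(t)=\max_i\|x_i(t)-z(t)\|$, and begin with a rough bound.

\begin{lem}\label{lem:lin}
For any measurable and locally bounded $c:[0,\infty)\to\R^n$,
\[
R(t)\le\sqrt n\,\Psi\alpha+\phi(kt)\max_i\|w_i(0)\|+\int_0^t\phi(k(t-u))\max_i\|\mathsf f_i(u)-c(u)\|\,du .
\]
\end{lem}

\begin{proof}
Write $\dot w=-k\cL w+\mathsf f+k\cL(w-x)$, apply variation of constants, and multiply by $I-\Pi$. The resulting kernel $P(k(t-u))-\Pi$ annihilates $\one\otimes c(u)$. Each block of $k\cL(w-x)$ has norm at most $2k\sqrt n\,d^2\alpha$, so this term contributes at most $2\sqrt n\,d^2\mu\alpha$ to $\|w_i-z\|$. Adding $\|w_i-x_i\|\le\sqrt n\,d\alpha$ gives the claim.
\end{proof}

\subsection{Regularization of spike trains}

Consider a prompt solution and fix a component $m$. Rescale by
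\[
X_i(t)=\frac{x_{i,m}(t/k)}{\alpha},\qquad \nu_{\ell,i}(t)=\frac{\xi_{\ell,i,m}(t/k)}{\Delta},\qquad g_i(t)=\frac{\mathsf f_{i,m}(t/k)}{k\alpha}.
\]
This is the same network with $n=k=\alpha=\Delta=1$ and forcing $g$. Let
\[
Y_{\ell,i}=\relu(\ell X_i),\qquad \theta_{\ell,i}(t)=\nu_{\ell,i}(0)+\int_0^tY_{\ell,i}.
\]
The number of spikes of neuron $(\ell,i)$ in $(0,t]$ is $\theta_{\ell,i}-\nu_{\ell,i}$. By promptness it equals $J_{\ell,i}(t):=\lfloor\theta_{\ell,i}(t)\rfloor$.

We next separate the polarities. If agent $i$ receives $n_+$ positive and $n_-$ negative spikes at time $t$, put
\[
\Lambda_i(\{t\})=n_+-\bigl(Y_{+,i}(t)-Y_{+,i}(t^-)\bigr)=n_--\bigl(Y_{-,i}(t)-Y_{-,i}(t^-)\bigr).
\]
This defines a nonnegative atomic measure $\Lambda_i$, which records cancellation between opposite signs. The atom vanishes if $X_i(t^-)\ge0$ and $n_-=0$. For every interval $I=(u,v]$,
\begin{equation}\label{eq:Y}
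Y_{\ell,i}(v)-Y_{\ell,i}(u)=-d_i\int_IY_{\ell,i}+\sum_{p\in\cN_i}\bigl(J_{\ell,p}(v)-J_{\ell,p}(u)\bigr)+G_{\ell,i}(I),
\end{equation}
where $G_{\ell,i}(I)=\int_{I\cap\{\ell X_i>0\}}\ell g_i-\Lambda_i(I)$. Set $W_\ell=Y_\ell+\cA\nu_\ell$ and $Z_\ell=\pi^\top W_\ell\ge0$. Then
\begin{equation}\label{eq:W}
W_\ell(v)-W_\ell(u)=-\cL\int_IY_\ell+G_\ell(I),\qquad Z_\ell(v)-Z_\ell(u)=\pi^\top G_\ell(I).
\end{equation}
The difference $Z=Z_+-Z_-$ is the rescaled $m$-th component of $z$.

The following lemma is the core of the analysis. It shows that weak forcing lets the spike trains of one polarity become almost evenly spaced.

\begin{lem}\label{lem:reg}
Fix a polarity $\ell$ and let $t_1-t_0\ge Q^{15}$. Suppose that, for some constant $c\in[0,Q^2/2]$, all $i$, and all intervals $I=(u,v]\subset(t_0,t_1]$,
\[
|Y_{\ell,i}-c|\le Q/16\ \text{ on }[t_0,t_1],\qquad G_{\ell,i}(I)\le Q^{-10}.
\]
\begin{enumerate}
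\item[(a)] For all $i$, $Y_{\ell,i}(t_1)\le Z_\ell(t_0)+2d$.
\item[(b)] If also $G_{\ell,i}(I)\ge-Q^{-10}$ for all such $i$ and $I$, and $Z_\ell(t_0)\ge2.5d$, then $Y_{\ell,i}(t_1)\ge Z_\ell(t_0)-2d$ for all $i$.
\end{enumerate}
\end{lem}

\begin{proof}
We drop $\ell$ except in $Z_\ell$, write $Z_0=Z_\ell(t_0)$, and prove both parts together. Put
\[
(\sigma,\rho)=(1,\,Z_0+d)\ \text{ in case (a)},\qquad (\sigma,\rho)=(-1,\,Z_0-1.25d)\ \text{ in case (b)}.
\]
In both cases $\sigma G_i(I)\le Q^{-10}$. By \eqref{eq:Q}, on $[t_0,t_1]$ we have $|W_i-c|\le Q/10$ and $Y_i\le Q^2$, and $d\le\rho\le Q^2$.

For real $h$, define the integrated input and the spike count of a window:
\[
\Phi_i(t,h)=\theta_i(t)-\theta_i(t-h),\qquad S_i(t,h)=J_i(t)-J_i(t-h).
\]
Both are nondecreasing in $h$ and vanish at $h=0$. Since $J_i=\lfloor\theta_i\rfloor$, for every \emph{integer} $r$,
\begin{equation}\label{eq:round}
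\sigma(\Phi_i(t,h)-r)\le0\quad\Longrightarrow\quad\sigma(S_i(t,h)-r)\le0 .
\end{equation}
Let $\delta=Q^{-9}$ and $M=\lceil\rho Q^2\rceil\le2Q^4$, and define window lengths
\[
h_r=r/\rho+\sigma\delta r^2,\qquad r=0,1,\dots,M .
\]
We have $\delta\rho M\le2Q^{-3}$ and $\delta\rho^2M\le2/Q$. Therefore $h_r$ increases with $r$, and
\begin{equation}\label{eq:h}
h_{r+1}-h_{r-1}\le3/\rho,\qquad Q^2/2\le h_M\le2Q^2,\qquad |M/h_M-\rho|\le0.1 .
\end{equation}

\emph{Step 1: the longest window.} Let $t\in[t_0+h_M,t_1]$ and $u=t-h_M$. By \eqref{eq:W}, the vector $\Theta(v)=\theta(u+v)-\theta(u)$ satisfies
\[
\Theta'(v)=-\cL\Theta(v)+W(u)-\cA\nu(u+v)+G((u,u+v]),\qquad\Theta(0)=0 .
\]
Apply variation of constants. The matrices $P(v)$ are stochastic, the entries of $\cA\nu$ lie in $[0,d]$, and
\[
P(v)W(u)=Z_\ell(u)\one+(P(v)-\Pi)(W(u)-c\one).
\]
The last term contributes at most $\mu Q/(10h_M)\le0.002$ in absolute value to $\Theta_i(h_M)/h_M$. Also $\sigma(Z_\ell(u)-Z_0)\le Q^{-10}$. Hence $\Phi_i(t,h_M)/h_M$ is at most $Z_0+0.01$ in case (a), and at least $Z_0-d-0.01$ in case (b). By \eqref{eq:h}, in both cases
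\begin{equation}\label{eq:long}
\sigma(\Phi_i(t,h_M)-M)\le0 .
\end{equation}

\emph{Step 2: sliding to short windows.} For $\lambda\in[0,h_M]$ and $T\ge t_0+2h_M$, let $\mathcal P(\lambda,T)$ be the statement
\[
\sigma\bigl(\Phi_i(t,h_r-\sigma\lambda)-r\bigr)\le0\qquad\text{for all }i,\quad 0\le r\le M,\quad t\in[T,t_1].
\]
The inequalities for $r=0$ and $r=M$ always hold, by monotonicity in $h$ and \eqref{eq:long}. The statement $\mathcal P(h_M,t_0+2h_M)$ is true: in case (a) all its windows have nonpositive length, and in case (b) all have length at least $h_M$. We claim that
\begin{equation}\label{eq:slide}
\mathcal P(\lambda,T)\ \Longrightarrow\ \mathcal P(\lambda',T+3),\qquad\lambda'=\max(0,\lambda-Q^{-12}).
\end{equation}

Fix $i$, $1\le r\le M-1$ and $t\in[T+3,t_1]$, and let $h=h_r-\sigma\lambda$. If $h\le0$, then $\sigma=1$ and the new window has length at most $Q^{-12}$, so its $\Phi_i$ is at most $Q^{-10}\le r$. Assume now that $h>0$, and put
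\[
a=h_r-h_{r-1},\qquad b=h_{r+1}-h_r,\qquad B=a+b .
\]
Then $b-a=2\sigma\delta$ and $B\le d_iB\le3$. By \eqref{eq:Y},
\[
\frac{\partial}{\partial t}\Phi_i(t,h)=-d_i(\Phi_i(t,h)-r)+\sum_{p\in\cN_i}(S_p(t,h)-r)+G_i((t-h,t]).
\]
Solve this equation over $[t-B,t]$ and multiply by $\sigma$. The initial term and all terms $\sigma(S_p-r)$ are nonpositive, by $\mathcal P(\lambda,T)$ and \eqref{eq:round}. The kernel lies in $[e^{-3},1]$. Therefore
\begin{equation}\label{eq:duh}
\sigma(\Phi_i(t,h)-r)\le e^{-3}\sum_{p\in\cN_i}\int_0^B\sigma(S_p(t-u,h)-r)\,du+3Q^{-10}.
\end{equation}
Now pair the left and right endpoints of the windows differently:
\begin{equation}\label{eq:exchange}
\int_0^BS_p(t-u,h)\,du=\int_0^aS_p(t-u,h+b)\,du+\int_a^BS_p(t-u,h-a)\,du .
\end{equation}
Indeed, both sides equal $\int_0^BJ_p(t-u)\,du-\int_0^BJ_p(t-h-v)\,dv$. On the right, $v=u+b$ covers $[b,B]$ and $v=u-a$ covers $[0,b]$.

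Since $h+b=h_{r+1}-\sigma\lambda$ and $h-a=h_{r-1}-\sigma\lambda$, we may apply $\mathcal P(\lambda,T)$ and \eqref{eq:round} with the integers $r\pm1$. This gives
\[
\int_0^B\sigma(S_p(t-u,h)-r)\,du\le\sigma\bigl(a(r+1)+b(r-1)-Br\bigr)=\sigma(a-b)=-2\delta .
\]
As $d_i\ge1$ and $Q\ge50>2e^3$, the right side of \eqref{eq:duh} is at most $-2e^{-3}Q^{-9}+3Q^{-10}\le-Q^{-10}$. Replacing $\lambda$ by $\lambda'$ changes $\Phi_i$ by at most $Q^2Q^{-12}=Q^{-10}$. This proves \eqref{eq:slide}.

At most $2Q^{14}+1$ applications of \eqref{eq:slide} bring $\lambda$ to zero. Since $4Q^2+6Q^{14}+3\le Q^{15}-Q-1$, we obtain $\mathcal P(0,t_1-Q-1)$. Take $r=1$. As $\sigma(h_1-1/\rho)\ge0$, monotonicity and \eqref{eq:round} yield
\begin{equation}\label{eq:one}
\sigma(S_p(t,1/\rho)-1)\le0\qquad\text{for all }p\text{ and }t\in[t_1-Q-1,t_1].
\end{equation}

\emph{Step 3: from spike spacing to the state.} Let $T'=\lceil\rho Q\rceil/\rho\in[Q,Q+1]$. By \eqref{eq:Y},
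\[
Y_i(t_1)=e^{-d_iT'}Y_i(t_1-T')+\int_{(t_1-T',t_1]}e^{-d_i(t_1-u)}\Bigl(\sum_{p\in\cN_i}dJ_p(u)+dG_i(u)\Bigr).
\]
The first term lies in $[0,Q^2e^{-Q}]$. By Fubini's theorem, the integral against $G_i$ is a weighted average of values $G_i((u,t_1])$, so $\sigma$ times it is at most $Q^{-10}$.

Cut $(t_1-T',t_1]$ into windows of length $1/\rho$, and let $y=d_i/\rho\in(0,1]$. By \eqref{eq:one}, each neighbor fires at most once per window in case (a) and at least once in case (b). The spike term is therefore
\[
\le\frac{d_i}{1-e^{-y}}\le\rho+\frac{3d}4\ \text{ in (a)},\qquad
\ge\frac{d_i(1-e^{-Q})}{e^y-1}\ge(1-e^{-Q})\Bigl(\rho-\frac d2\Bigr)\ \text{ in (b)}.
\]
In both cases $\sigma(Y_i(t_1)-Z_0)\le1.75d+Q^2e^{-Q}+Q^{-10}\le2d$.
\end{proof}

\subsection{A degree bound for the disagreement}\label{sec:dis}

Two obstacles remain. Lemma~\ref{lem:reg}(b) needs cancellation to be negligible, and the lemma does not cover very large states. We handle the first by bounding the total cancellation and the second by averaging.

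\begin{prop}\label{prop:deg}
If a prompt solution satisfies $K\limsup_{t\to\infty}\max_i\|\mathsf f_i(t)\|<k\alpha$, then
\[
\limsup_{t\to\infty}R(t)\le5\sqrt n\,d\alpha .
\]
\end{prop}

\begin{proof}
It suffices to show, in each rescaled component, that $|X_i(t_1)-Z(t_1)|\le5d$ for all large $t_1$. Put $c_0=Z(t_1)$, $T_*=Q^{26}/\pi_{\min}$ and $I_*=[t_1-T_*,t_1]$. For large $t_1$ we have $|g_i|\le1/K$ on $I_*$. Using also $\dot Z=\pi^\top g$, Lemma~\ref{lem:lin} and \eqref{eq:Q}, we get on $I_*$
\begin{equation}\label{eq:apriori}
\int_{I_*}|g_i|\le\tfrac12Q^{-10},\qquad |Z-c_0|\le\tfrac12Q^{-10},\qquad |X_i-c_0|\le\Psi+1\le Q/16 .
\end{equation}
Exchanging the polarities if necessary, assume $c_0\ge0$.

\emph{Case 1: $c_0>Q^2/2$.} All $X_i$ are positive on $I_*$, so $\nu_-$ is constant there. Let $\eta=\nu_+-\frac12\one$ and $b=\frac12\eta\circ\eta$. A firing sends $\eta_i$ from $\frac12$ to $-\frac12$, so $b$ is continuous, and $\dot b=\eta\circ X$. The vector $V=X+\cA\eta-\cL\cA b/c_0$ is then continuous and satisfies
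\[
\dot V=-\cL V+g+\frac{\cL\cA\bigl(\eta\circ(c_0\one-X)\bigr)-\cL^2\cA b}{c_0}.
\]
The numerator has maximum norm at most $d^2Q/16+d^3/2\le d^2Q/10$. Moreover, $\|\cL\cA b\|_\infty/c_0\le d^2/(2Q^2)\le0.01$ and $\|V-c_0\one\|_\infty\le Q$. Variation of constants over $I_*$ gives
\[
\|(I-\Pi)V(t_1)\|_\infty\le\frac{\mu Q}{T_*}+\frac\mu K+\frac{\mu d^2}{5Q}\le0.01 .
\]
Since $\pi^\top V=Z+\pi^\top\cA(\nu_--\frac12\one)$ and $\|\cA\eta\|_\infty\le d/2$, it follows that $|X_i(t_1)-c_0|\le d+0.02$.

\emph{Case 2: $0\le c_0\le Q^2/2$.} By \eqref{eq:apriori} and $\Lambda_i\ge0$, the hypotheses of Lemma~\ref{lem:reg}(a) hold on every subinterval of $I_*$ of length at least $Q^{15}$. We take $c=c_0$ for the positive polarity and $c=0$ for the negative one.

On $I_*$ we have $0\le Z_-\le Q/10$. By \eqref{eq:W}, the total cancellation therefore satisfies
\[
\sum_i\Lambda_i((t_1-T_*,t_1])\le\frac{Q/10+Q^{-10}}{\pi_{\min}}\le\frac{Q}{8\pi_{\min}} .
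\]
The interval contains $\lfloor Q^{11}/\pi_{\min}\rfloor$ disjoint subintervals of length $Q^{15}$. One of them, say $(t_0,t']$, has $\sum_i\Lambda_i((t_0,t'])\le\frac12Q^{-10}$. On its subintervals, $|G_{\ell,i}|\le Q^{-10}$ for both polarities. We show that
\begin{equation}\label{eq:two}
Z_-(t_0)\le2.5d+Q^{-10},\qquad X_i(t_1)\ge Z(t_0)-4.5d\quad\text{for all }i .
\end{equation}

Suppose first that $Z_+(t_0)<2.5d$. The first inequality follows from $Z_-=Z_+-Z$ and $Z(t_0)\ge-Q^{-10}$. Lemma~\ref{lem:reg}(a) on $[t_0,t_1]$ gives
\[
X_i(t_1)\ge-Z_-(t_0)-2d=Z(t_0)-Z_+(t_0)-2d,
\]
which proves the second.

Suppose next that $Z_+(t_0)\ge2.5d$. Lemma~\ref{lem:reg}(b) on $[t_0,t']$ gives $X_i(t')\ge d/2$ for all $i$. Then $Z_-(t_0)<2.5d$, since otherwise the same lemma would give $X_i(t')\le-d/2$.

We claim that all $X_i$ stay positive on $[t',t_1]$. If not, right-continuity gives a first time $t''>t'$ with $\min_iX_i(t'')\le0$. The vector $\theta_-$ is constant on $[t',t'']$, so no negative spike occurs in $(t',t'']$, and every $\Lambda_i$ vanishes there. Lemma~\ref{lem:reg}(b) then applies on $[t_0,t'']$ and gives $\min_iX_i(t'')\ge d/2$, a contradiction. Consequently there is no cancellation in $(t',t_1]$, and Lemma~\ref{lem:reg}(b) on $[t_0,t_1]$ gives $X_i(t_1)\ge Z_+(t_0)-2d\ge Z(t_0)-2d$. This completes the proof of \eqref{eq:two}.

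Finally, Lemma~\ref{lem:reg}(a) on $[t_0,t_1]$ gives $X_i(t_1)\le Z(t_0)+Z_-(t_0)+2d$. Together with \eqref{eq:two} and \eqref{eq:apriori}, this yields $|X_i(t_1)-c_0|\le4.5d+2Q^{-10}\le5d$.
\end{proof}

\subsection{Convergence to blended dynamics}

\begin{asm}\label{asm:con}
There are $H_c\succ0$ and $\lambda_c>0$ such that $H_c\,\partial_2\bar f+(\partial_2\bar f)^\top H_c\preceq-2\lambda_cH_c$ everywhere.
\end{asm}

Let $\kappa=\|H_c\|\|H_c^{-1}\|$, and let $s$ be any solution of \eqref{eq:blend}. If $\dot y=\bar f(t,y)+v(t)$, then differentiating the $H_c$-norm of $y-s$ gives the standard estimate
\begin{equation}\label{eq:iss}
\|y(t)-s(t)\|\le\sqrt\kappa\Bigl(e^{-\lambda_ct}\|y(0)-s(0)\|+\int_0^te^{-\lambda_c(t-u)}\|v(u)\|\,du\Bigr).
\end{equation}
Taking $y=0$ shows that $\limsup\|s\|\le\sqrt\kappa\,m_0/\lambda_c$. Taking $v=0$ shows that all solutions of \eqref{eq:blend} approach one another. The constants
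\[
F=\limsup_{t\to\infty}\max_i\|f_i(t,s)\|,\qquad \bar m=\limsup_{t\to\infty}\max_i\|f_i(t,s)-\bar f(t,s)\|\le2F
\]
are therefore finite and independent of $s(0)$. Put $c_f=1+\sqrt\kappa L_f/\lambda_c$.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{asm:graph}--\ref{asm:con} hold, let $k>k^\star:=c_fL_f\mu$, and let $\alpha>0$. Write $E=\limsup_{t\to\infty}\max_i\|x_i(t)-s(t)\|$.
\begin{enumerate}
\item[(i)] Every solution satisfies
\[
E\le E_0:=c_f\,\frac{k\sqrt n\,\Psi\alpha+\mu\bar m}{k-k^\star}.
\]
\item[(ii)] Every prompt solution satisfies
\begin{equation}\label{eq:main}
E\le5c_f\sqrt n\,d\,\alpha+\frac{\beta_2+\beta_3\alpha}{k-k^\star},
\end{equation}
where $\beta_2=2c_fK'F$, $\beta_3=c_f^2K'L_f\sqrt n\,\Psi$ and $K'=\sqrt n\,\Psi K+\mu$. If $k\alpha>K(F+L_fE_0)$, the second term in \eqref{eq:main} can be omitted.
\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{eq:w}, $\|\dot z-\bar f(t,z)\|\le L_fR$. So \eqref{eq:iss} gives
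\[
\sup_{[0,T]}\bigl(R+\|z-s\|\bigr)\le C_1+c_f\sup_{[0,T]}R,
\]
with $C_1$ independent of $T$. Apply Lemma~\ref{lem:lin} with $c=\bar f(t,s)$, using
\[
\|f_i(t,x_i)-\bar f(t,s)\|\le\|f_i(t,s)-\bar f(t,s)\|+L_f\bigl(R+\|z-s\|\bigr).
\]
We obtain $\sup_{[0,T]}R\le C_2+(k^\star/k)\sup_{[0,T]}R$, with $C_2$ independent of $T$. Hence $R$ is bounded. Let $\bar R=\limsup R$. The kernels in both estimates are integrable, so passing to upper limits gives
\[
E\le c_f\bar R,\qquad \bar R\le\sqrt n\,\Psi\alpha+\frac\mu k\bigl(\bar m+L_fc_f\bar R\bigr).
\]
This proves (i).

For (ii), let $F'=\limsup\max_i\|f_i(t,x_i)\|$. By (i) and $\bar m\le2F$,
\begin{equation}\label{eq:F}
\frac{F'}k\le\frac{F+L_fE_0}k\le\frac{2F+c_fL_f\sqrt n\,\Psi\alpha}{k-k^\star}.
\end{equation}
If $KF'<k\alpha$, Proposition~\ref{prop:deg} gives $\bar R\le5\sqrt n\,d\alpha$, which also proves the last assertion. Otherwise $\alpha\le KF'/k$, and Lemma~\ref{lem:lin} with $c=0$ gives $\bar R\le\sqrt n\,\Psi\alpha+\mu F'/k\le K'F'/k$. In either case \eqref{eq:main} follows from $E\le c_f\bar R$ and \eqref{eq:F}.
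\end{proof}

\begin{rem}
Part (i) already gives a bound of the form \eqref{eq:form} for all solutions, without balance. The proof of (ii) uses (i) only as an a priori bound. On balanced graphs one may use \cite[Theorem~6]{JSLS} for that purpose. Then \eqref{eq:main} holds with their threshold $k^\star=c_fL_f/\lambda_2$, the same leading term, and other constants $\beta_2,\beta_3$.
\end{rem}

The large constant $K$ comes from states that are close to zero on the scale of $\alpha$. We now exclude this regime.

\begin{asm}\label{asm:smooth}
Each $\partial_2f_i$ is Lipschitz on $[0,\infty)\times\Omega$ for every bounded $\Omega\subset\R^n$, and $\liminf_{t\to\infty}|s_m(t)|>0$ for each component $m$.
\end{asm}

The second condition can be arranged by running the protocol in coordinates shifted by a common vector whose entries exceed $\sqrt\kappa\,m_0/\lambda_c$. We also let each agent compute the output
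\begin{equation}\label{eq:filter}
\dot{\hat x}_i=k(x_i-\hat x_i).
\end{equation}
This filter needs no communication and is not fed back. A similar one is used in \cite{JSLS} for plotting.

\begin{thm}\label{thm:sharp}
Under Assumptions~\ref{asm:graph}--\ref{asm:smooth}, there are $C,\epsilon_0>0$, depending on the graph and the vector fields, such that whenever $\epsilon:=\alpha+1/k\le\epsilon_0$, every solution satisfies, for all $i$,
\begin{align}
\limsup_{t\to\infty}\|x_i-s\|&\le\frac{\sqrt n\,d_i}2\,\alpha+\frac{c_f\mu\bar m}k+C\epsilon^2,\label{eq:raw}\\
\limsup_{t\to\infty}\|\hat x_i-s\|&\le\frac{c_f\mu\bar m+F}k+C\epsilon^2.\label{eq:filt}
\end{align}
\end{thm}

\begin{proof}
We use near-identity changes of variables, as in classical averaging. Each $O(\cdot)$ holds for all large $t$, with a constant independent of $k$, $\alpha$ and the solution.

By Theorem~\ref{thm:main}(i), $x_i-s=O(\epsilon)$. For small $\epsilon$, each $x_{i,m}$ thus eventually has the constant sign $\ell_m$ of $s_m$. From then on each neuron of the other polarity fires at most once, so these neurons are eventually silent. Define
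\[
\eta_{i,m}=\ell_m\Bigl(\frac{\xi_{\ell_m,i,m}}\Delta-\frac12\Bigr),\qquad b_{i,m}=\frac{\Delta\,\eta_{i,m}^2}{2s_m},\qquad \tilde w=x+\alpha\cA\eta,\qquad\tilde z=\sum_i\pi_i\tilde w_i .
\]
Then $|\eta_{i,m}|\le\frac12$ and $\dot\eta=x/\Delta$ along flows. For large $t$, both $b$ and $\tilde w$ are continuous, and $\dot{\tilde w}=f(t,x)-k\cL x$. Since $x_{i,m}/s_m=1+O(\epsilon)$ and $\Delta\le\epsilon^2$,
\begin{equation}\label{eq:b}
\dot b=\eta+O(\epsilon),\qquad b=O(\Delta),\qquad k\alpha b=O(\alpha^2).
\end{equation}

For the disagreement, let $V=\tilde w-k\alpha\cL\cA b$. By \eqref{eq:b} and $\epsilon\le k\epsilon^2$,
\[
\dot V=f(t,x)-k\cL\tilde w+k\alpha\cL\cA(\eta-\dot b)=-k\cL V+f(t,\one\otimes s)+O(k\epsilon^2).
\]
Variation of constants, as in Lemma~\ref{lem:lin}, gives
\[
\limsup\max_i\|\tilde w_i-\tilde z\|\le\mu\bar m/k+O(\epsilon^2).
\]

For the mean, let $A_i(t)=\partial_2f_i(t,s(t))$, which is bounded and Lipschitz in $t$. Taylor's formula gives
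\[
f_i(t,x_i)=f_i(t,\tilde w_i)-\alpha A_i(\cA\eta)_i+O(\epsilon^2).
\]
Put $\chi=\alpha\sum_i\pi_iA_i(\cA b)_i$. By \eqref{eq:b}, $\chi=O(\epsilon^2)$ and $\dot\chi=\alpha\sum_i\pi_iA_i(\cA\eta)_i+O(\epsilon^2)$. Hence $y=\tilde z+\chi$ satisfies $\dot y=\sum_i\pi_if_i(t,\tilde w_i)+O(\epsilon^2)$, and so
\[
\|\dot y-\bar f(t,y)\|\le L_f\max_i\|\tilde w_i-\tilde z\|+O(\epsilon^2).
\]
Using \eqref{eq:iss} from a large initial time, we conclude that
\begin{equation}\label{eq:wt}
\limsup\|\tilde w_i-s\|\le c_f\mu\bar m/k+O(\epsilon^2).
\end{equation}
Since $\|x_i-\tilde w_i\|\le\sqrt n\,d_i\alpha/2$, this proves \eqref{eq:raw}.

For the filter, let $e_i=\hat x_i-s+k\alpha(\cA b)_i$. By \eqref{eq:filter} and \eqref{eq:b},
\[
\dot e_i=-ke_i+k(\tilde w_i-s)-\dot s+O(k\epsilon^2).
\]
Now \eqref{eq:filt} follows from \eqref{eq:wt}, \eqref{eq:b} and $\limsup\|\dot s\|\le F$.
\end{proof}

\subsection{Certified accuracy--communication trade-off}

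On $[0,T]$, agent $i$ fires $\Delta^{-1}\int_0^T\sum_m|x_{i,m}|$ times, up to an error of $2n$. In the setting of Theorem~\ref{thm:sharp}, its firing rate therefore has order $1/\Delta$. Let $\Gamma$ be a small target accuracy, and suppose $\bar m>0$.

\textbf{Case 1 (Raw state):} Balancing the first two terms of \eqref{eq:raw} certifies accuracy $\Gamma$ with
\[
\Delta=(1-o(1))\,\frac{\Gamma^2}{2\sqrt n\,d\,c_f\mu\bar m}\qquad(\Gamma\to0).
\]
On a ring with fixed $n$ and $c_f$, this exceeds the threshold certified in \cite{JSLS} by a factor of order at least $N^{5/2}/\ln N$.

\textbf{Case 2 (Filtered state):} In \eqref{eq:filt} take $k=2(c_f\mu\bar m+F)/\Gamma$ and $\alpha=\sqrt{\Gamma/(8C)}$. For small $\Gamma$ this certifies accuracy $\Gamma$ with $\Delta$ proportional to $\Gamma^{3/2}$.

The next proposition shows that neither the dependence on the degree nor these two exponents can be improved.

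\begin{prop}\label{prop:lower}
\begin{enumerate}
\item[(i)] Suppose that all in-degrees equal $d$ and that $f_i(x)=\one-x$. For all $k,\alpha>0$, the prompt solution starting from $x=0$, $\xi=0$ has $E\ge\sqrt n\,d\alpha/2$.
\item[(ii)] There is a network of two scalar agents satisfying Assumptions~\ref{asm:graph}--\ref{asm:smooth}, and a constant $c>0$, such that for all sufficiently small $\alpha+1/k$ every solution has
\[
\limsup|x_1-s|\ge c(\alpha+1/k),\qquad\limsup|\hat x_1-s|\ge c(\alpha^2+1/k).
\]
\end{enumerate}
\end{prop}

\begin{proof}
(i) All agents and all components evolve identically and stay nonnegative. Firing never stops, since otherwise $x_{i,m}\to1/(1+kd)>0$ and the potentials would be unbounded. At each firing time $x_i$ jumps by $d\alpha\one$, whereas $s$ is continuous.

(ii) Let $\psi(u)=-u+u^2$ for $|u|\le\frac14$, extended affinely to a $C^1$ function. Connect the two agents in both directions, and take $f_1(x)=\psi(x-1)+1$ and $f_2(x)=\psi(x-1)-1$. The assumptions hold, and we may take $s\equiv1$. Put $u_i=x_i-1=O(\epsilon)$.

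Let $\langle\cdot\rangle$ be the limit of time averages along a sequence of horizons for which all averages below converge. Since $w$ and $\hat x$ are bounded, averaging \eqref{eq:w} and \eqref{eq:filter} gives
\[
k\langle u_1-u_2\rangle=1+\langle\psi(u_1)\rangle\ge\tfrac12,\qquad\langle u_1+u_2\rangle=\langle u_1^2+u_2^2\rangle,\qquad\langle\hat x_1\rangle=\langle x_1\rangle .
\]
Thus $2\langle u_1\rangle\ge1/(2k)+\langle u_1^2\rangle$. By \eqref{eq:wt}, $u_1=-\alpha\eta_2+O(1/k+\alpha^2)$. The bounded function $\eta_2^3/3-\eta_2/12$ is continuous at firings and has derivative $(\eta_2^2-\frac1{12})x_2/\Delta$. Hence $\langle\eta_2^2\rangle=\frac1{12}+O(\epsilon)$, and
\[
\langle u_1^2\rangle\ge\alpha^2/30-O(k^{-2}+\alpha^4).
\]
So $\langle u_1\rangle$ is at least a constant times $\alpha^2+1/k$, and it bounds both upper limits from below. The first upper limit is also at least $\alpha/2$, because $x_1$ jumps by $\alpha$ infinitely often.
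\end{proof}

In (i) we have $c_f=2$ and $\bar m=0$. For these networks the leading coefficient in \eqref{eq:main} is thus within a factor $20$ of the best possible, and the one in \eqref{eq:raw} is exact. In (ii), within the stated parameter range, accuracy $\Gamma$ forces $\Delta=\alpha/k\le(\Gamma/c)^2$ for the raw state and $\Delta\le(\Gamma/c)^{3/2}$ for the filtered state.

\section{An illustrative example}

Consider the median solver of \cite{LKS}, with $n=1$ and $f_i(x)=\operatorname{sgn}(c_i-x)$. Flows are understood in the sense of Filippov, so $\operatorname{sgn}(0)$ may take any value in $[-1,1]$. Assumptions~\ref{asm:reg} and~\ref{asm:con} both fail.

Flows nevertheless exist. By Lemma~\ref{lem:lin}, which holds up to any finite number of jumps, and by $|\dot z|\le1$, the state is bounded on bounded time intervals. This bounds the number of firings there, so solutions exist for all time. Let $\mathcal M=[\underline c,\overline c]$ be the set of minimizers of $U(s)=\sum_i\pi_i|s-c_i|$. On a balanced graph it is the usual median set.

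\begin{cor}\label{cor:median}
Under Assumption~\ref{asm:graph}, for all $k,\alpha>0$, every solution of the spike-coupled median solver satisfies
\[
\limsup_{t\to\infty}\operatorname{dist}(x_i,\mathcal M)\le2\Psi\alpha+2\mu/k,\qquad i\in\cN.
\]
If the solution is prompt and $k\alpha>K$, the upper limit is at most $10d\alpha$.
\end{cor}

\begin{proof}
Since $|\mathsf f_i|\le1$, Lemma~\ref{lem:lin} gives $\bar R:=\limsup R\le\Psi\alpha+\mu/k$. Under the additional hypotheses, Proposition~\ref{prop:deg} gives $\bar R\le5d\alpha$. It remains to show that the upper limit is at most $2\bar R$.

Fix $R'>\bar R$. For large $t$, if $z>\overline c+R'$, then every $x_i$ exceeds $\overline c$, and
\[
\dot z\le\sum_{c_i>\overline c}\pi_i-\sum_{c_i\le\overline c}\pi_i .
\]
The right side is minus the right derivative of $U$ at $\overline c$. It is a negative constant, because $U$ is convex and piecewise linear and $\overline c$ is its largest minimizer. Hence eventually $z\le\overline c+R'$, and by symmetry $z\ge\underline c-R'$. Then $\operatorname{dist}(x_i,\mathcal M)\le2R'$ for large $t$. Let $R'\downarrow\bar R$.
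\end{proof}

For the directed ring of five agents in \cite{JSLS}, with references $(2,2,11,1,2)$, we have $\mathcal M=\{2\}$, $d=1$ and $\lambda_2=1-\cos(2\pi/5)$, so $\mu\le5.25$. The corollary gives $\limsup|x_i-2|\le23\alpha+11/k$. This establishes practical convergence to the median, although the constants are too conservative to be informative at the simulated values $\alpha=1$, $k=10$.

\section{Conclusion}

For Lipschitz agents with contractive blended dynamics and prompt firing, the error left by neuro-spike communication at high gain is controlled by the largest in-degree on every strongly connected digraph. With Lipschitz Jacobians and a blended trajectory that stays away from the coordinate hyperplanes, the first-order effect of the spikes is a local ripple, which a filter removes. The disagreement estimates also prove practical convergence of the spike-coupled median solver.

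The exponent in $K$ was chosen to keep the proof easy to check. We do not know whether, without Assumption~\ref{asm:smooth}, a coefficient of order $d$ for $\alpha$ can be combined with a coefficient of order $\mu$ for $1/k$.

\end{document}
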